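# Dimension-Free and Instance-Optimal Private Convex Optimization via Look-Ahead Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian mechanism releases the gradient of an average of $n$ Lipschitz losses at one fixed point with error about $1/(n\varepsilon)$ per coordinate, whatever the dimension $d$. Finding a point where the gradient is this small has seemed harder: known guarantees lose either $\sqrt d$ or a polynomial factor in the smoothness. We show that neither loss is necessary. For arbitrary convex Lipschitz losses on a compact convex domain, we privately approximate a point whose first-order residual is, up to negligible bias, dominated in convex order by the noise of one Gaussian mechanism enlarged by a logarithmic factor. A variant runs in polynomial time. In user-level private stochastic convex optimization with $m$ samples per user, the method gives the optimal per-coordinate error $\tilde O(1/\sqrt{nm}+1/(n\sqrt m\,\varepsilon))$, without smoothness or diagonal dominance. We also prove a lower bound around every dataset. It shows that, under concentrated differential privacy, our excess empirical risk is instance-optimal up to logarithmic factors.

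## 1 Introduction

A trained model can reveal the data of the people who contributed to it, and differential privacy (DP) [DMNS06] is the standard way to limit this risk. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^{\varepsilon}\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta$$
for all events $\mathcal O$ and all neighboring datasets $\mathcal D,\mathcal D'$. In *user-level* DP, each of $n$ users holds $m$ items, and neighbors may differ in all the items of one user. *Item-level* DP is the case $m=1$.

**DP-SCO.** Private stochastic convex optimization (DP-SCO) asks for a minimizer of $F(x)=\mathbb E_{z\sim\mathcal P}f(x;z)$ over a convex set $\mathcal X$. For $G$-Lipschitz losses and diameter $D$, its worst-case excess risk is well understood, both at the item level [BST14, FKT20] and at the user level [LSA+21, BS23, GKK+23, AL24]. The rate is
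$$\tilde\Theta\Big(GD\Big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m\,\varepsilon}\Big)\Big).$$
Later work improved the running time [LLA24] and allowed heavy tails [Low26a].

Ghazi, Kumar, Liu and Manurangsi [GKLM25] advocated the $\ell_\infty$-norm for the sake of per-coordinate guarantees. For smooth losses with diagonally dominant Hessians, they used robust statistics to make every coordinate of the SGD trajectory stable, and obtained a linear-time algorithm. Their utility bound, however, is still an excess risk. It aggregates over the coordinates and grows with $d$.

We ask for a per-coordinate guarantee on the solution itself. Call an element of $\partial F(x)+N_{\mathcal X}(x)$, where $N_{\mathcal X}$ is the normal cone, a *residual* at $x$. Minimizers are exactly the points with residual zero. When $\mathcal X$ is a box and $F$ is differentiable, a residual of $\ell_\infty$-norm $\alpha$ means that no feasible change of one coordinate decreases $F$ at a rate above $\alpha$.

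> Can a private algorithm find a point whose residual is as small, in every direction, as the noise needed to release a single gradient?

We show that it can, for all convex Lipschitz losses.

### 1.1 Technical Challenges in Per-Coordinate Private Optimization

**Perturbing the objective.** The minimizer of $F(x)-\langle\xi,x\rangle$ with Gaussian $\xi$ has residual exactly $\xi$. But it is not private in general: for $f(x;z)=|x-z|$ it is typically a data point. The privacy analyses of objective perturbation [CMS11, KST12, RKW23] assume smooth losses with low-rank Hessians, and add a regularizer proportional to the smoothness.

**Perturbing the output.** Adding noise to a regularized minimizer is always private, but the Hessian amplifies that noise in the gradient. Localization [FKT20] and recursive regularization [All18] repair this by re-optimizing at finer and finer scales. For smooth convex losses, Arora et al. [ABG+23] obtain in this way the optimal Euclidean gradient norm $\tilde O(1/\sqrt n+\sqrt d/(n\varepsilon))$.

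Re-optimization is nonlinear, though, and can turn isotropic noise into a bias in one coordinate. For example, the projection of $\mathcal N(0,I_d)$ onto the cone $\{x:x[1]\ge\|(x[2],\dots,x[d])\|_2\}$ has first coordinate about $\sqrt d/2$. The factor $\sqrt d$ can therefore land on a single coordinate.

**Challenges at the user level.** Gaining a factor $\sqrt m$ requires robust aggregation of the users. As [GKLM25] explains, this is hard to do inside an iteration without adding noise at every step, because the usual Euclidean robust statistics are not $1$-Lipschitz. In our setting, such extra noise would bring back the bias.

### 1.2 Our Techniques and Contributions

**Key idea: look-ahead gradients.** We run logarithmically many noisy gradient steps with geometrically decreasing step sizes. Step $k$ uses the gradient of a function $V_k$, the optimal expected cost of the remaining steps, with their noise taken into account. Each step thus compensates in advance for the bias that later noise will create.

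The functions $V_k$ arise from $F$ by alternating Moreau envelopes and Gaussian convolutions. Neither operation increases the sensitivity of the gradient, which gives privacy. Along the trajectory, the gradients form a martingale that starts near zero and ends at a residual. Its increments are Lipschitz functions of Gaussian vectors, which gives utility.

**Robust statistics, used once per step.** A look-ahead gradient is part of the minimizer of one strongly convex program. We split each user's program into a quadratic centered at that user's own minimizer and a convex remainder. The centers are averaged robustly, and the remainders are replaced by Lipschitz envelopes. Nothing is iterated, so no $1$-Lipschitz robust statistic is needed.

**Main results and implications.**

1. *Gaussian residuals* (Theorem 3.1). On every dataset, the residual of the empirical loss is dominated in convex order by $\mathcal N(0,s^2I_d)$ with $s=\tilde O(G/(n\varepsilon))$, up to negligible errors. This controls all norms at once. In particular, the $\ell_\infty$-error is $\tilde O(G/(n\varepsilon))$. The guarantee is attainable in polynomial time.

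2. *User-level DP-SCO* (Theorem 3.2). Given $n\ge\tilde\Omega(1/\varepsilon)$ users, the population residual has $\ell_\infty$-norm
$$\tilde O\Big(\frac G{\sqrt{nm}}+\frac G{n\sqrt m\,\varepsilon}\Big).$$
This rate is optimal already for $d=1$. The algorithm solves convex programs of quasi-polynomial size.

3. *Instance optimality* (Corollary 4.2). Under $\rho$-concentrated DP, our excess empirical risk on a dataset $\mathcal D$ is within logarithmic factors of the minimax risk over the datasets that differ from $\mathcal D$ in $\tilde O(\sqrt{d/\rho})$ users. The competing algorithm may be designed with full knowledge of $\mathcal D$.

**Comparison with prior work.** To our knowledge, earlier per-coordinate bounds for general convex losses lose a factor $\sqrt d$, as in [ABG+23], or depend polynomially on the smoothness. Our worst-case excess risk is not new [AL24]. Earlier refinements of it exploit a particular structure, such as the Gaussian width of the domain [TTZ14] or a growth condition [ALD21]. Instance optimality has been studied for real-valued statistics [AD20] and for means [HLY21], and [AAS26] gives dataset-wise upper bounds for convex optimization in terms of user deletions. We know of no earlier algorithm that is instance-optimal up to logarithmic factors for general convex losses in high dimension.

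**Origins of the tools.** The step-size schedule is that of localization [FKT20]. That the gradient of a value function is a martingale along optimal trajectories is classical in stochastic control [Bis78]. The Gaussian comparison is due to Maurey and Pisier [Pis86]. Our robust average follows FriendlyCore [TCK+22] and [AL24], with a propose-test-release step [DL09]. Lipschitz extensions of losses appear in [BST14, Low26b]. The efficient implementation nests the multilevel estimator of [ACJ+21], in the spirit of [SW23].

## 2 Preliminaries

A dataset $\mathcal D=\{Z_i\}_{i\in[n]}$ gives user $i$ the loss $f_i=\frac1m\sum_{z\in Z_i}f(\cdot;z)$. In the *empirical* problem, the dataset is arbitrary and $F=\frac1n\sum_if_i$. In the *population* problem, the items are i.i.d. from $\mathcal P$ and $F=\mathbb E_zf(\cdot;z)$. Privacy is always user-level and must hold for all datasets. We also use $\rho$-zero-concentrated DP ($\rho$-zCDP), which implies $(\tilde O(\sqrt\rho),\delta)$-DP for $\rho\le1$. Standard tools are collected in Appendix A.

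**Assumption 2.1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$. Each $f(\cdot;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$ in the Euclidean norm.

A loss given only on $\mathcal X$ can be extended to $\mathbb R^d$ with the same constant. Let $F_{\mathcal X}$ equal $F$ on $\mathcal X$ and $+\infty$ elsewhere, so that $\partial F_{\mathcal X}(x)$ is the set of residuals at $x$. Throughout, $\Gamma\sim\mathcal N(0,I_d)$.

**Definition 2.2 (Gaussian domination).** An integrable random vector $W$ is *$s$-dominated* if $\mathbb E\Psi(W)\le\mathbb E\Psi(s\Gamma)$ for every convex $\Psi:\mathbb R^d\to\mathbb R$.

Such a vector has mean zero and is $s$-subgaussian.

**Definition 2.3 (Stationarity).** A random point $x\in\mathcal X$ is *$(s,\nu,\gamma)$-stationary* for $F$ if there are random vectors $\hat x,W,b$ such that $W$ is $s$-dominated and
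$$W+b\in\partial F_{\mathcal X}(\hat x),\qquad\mathbb E\|b\|_2\le\nu,\qquad\mathbb E\|x-\hat x\|_2\le\gamma D.$$

Passing to a nearby point $\hat x$ is the usual convention for nonsmooth functions, and our errors depend only logarithmically on $1/\gamma$. If $\nabla F$ is $\beta$-Lipschitz, then $\mathbb E\|\nabla F(x)-\nabla F(\hat x)\|_2\le\beta\gamma D$. Transferring the gradient to $x$ therefore costs only logarithms of $\beta$.

**Definition 2.4 (Gaussian width of a function).** Let
$$\Psi_F(b)=\max_{x\in\mathcal X}\{\langle b,x\rangle-F(x)\}+\min_{\mathcal X}F,\qquad\omega_F(s)=\mathbb E\Psi_F(s\Gamma).$$

The function $\omega_F$ is convex, nonnegative and zero at $0$, so it is nondecreasing for $s\ge0$. It is at most $s\,\mathbb E\max_{x\in\mathcal X}\langle\Gamma,x\rangle$. If $F(x)-F(x^*)\ge\frac12(x-x^*)^\top A(x-x^*)$ on $\mathcal X$ for some $A\succ0$, it is also at most $\frac12s^2\operatorname{tr}A^{-1}$.

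**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $x^*$ for a minimizer of $F_{\mathcal X}$. Logarithms are natural.

## 3 Main Algorithm

We first state the results, then describe the common algorithm and the ways of supplying its gradients. The lemmas are proved in Appendix B.

**Theorem 3.1 (Empirical loss).** *Under Assumption 2.1, let $\rho,\gamma\in(0,\frac12]$ and $\Lambda=\log\frac{8nd}{\rho\gamma}$.*

*(a) There is a $\rho$-zCDP algorithm whose output, on every dataset, is $(s,\gamma G,\gamma)$-stationary for the empirical loss, with*
$$s=O\Big(\frac{\Lambda G}{n\sqrt\rho}\Big).$$

*(b) For every $\delta\in(0,\frac12]$, the same guarantee with $s=O(\Lambda^2G/(n\sqrt\rho))$ is achieved by an algorithm that is within total variation distance $\delta$ of a $\rho$-zCDP algorithm on every dataset. In expectation it uses $\operatorname{poly}(n,d,1/\rho,1/\gamma,\log(1/\delta))$ subgradients of user losses, projections onto $\mathcal X$ and arithmetic operations.*

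**Theorem 3.2 (User-level DP-SCO).** *Under Assumption 2.1, let $\varepsilon,\delta,\gamma\in(0,\frac12]$ and $\Lambda=\log\frac{8nmd}{\varepsilon\delta\gamma}$. Suppose $n\ge C\Lambda^2/\varepsilon$ for a large absolute constant $C$. There is an $(\varepsilon,\delta)$-user-level DP algorithm whose output, on i.i.d. data, is $(s,\nu,\gamma)$-stationary for the population loss, with*
$$s=O\Big(\frac{\Lambda^{5/2}G}{n\sqrt m\,\varepsilon}\Big),\qquad\nu=O\Big(\frac{\Lambda^{3/2}G}{\sqrt{nm}}\Big).$$

The next lemma converts these statements into error bounds.

**Lemma 3.3.** *If $x$ is $(s,\nu,\gamma)$-stationary for $F$, then*
$$\mathbb E\min_{M\in\partial F_{\mathcal X}(\hat x)}\|M\|_\infty\le s\sqrt{2\log(2d)}+\nu,$$
$$\mathbb EF(x)-F(x^*)\le\omega_F(2s)+2D\nu+\gamma GD.$$

For $d=1$, a residual $M$ implies excess risk at most $D|M|$. The per-coordinate bound from Theorem 3.2 is thus optimal up to logarithms, by the lower bound of [LSA+21].

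In the setting of [GKLM25], the domain is an $\ell_\infty$-ball of radius $D_\infty$ and partial derivatives are bounded by $G_\infty$. There $G=G_\infty\sqrt d$, $D=2D_\infty\sqrt d$ and $\omega_F(s)\le sdD_\infty$. The same output therefore also has the optimal risk
$$\tilde O\Big(G_\infty D_\infty\Big(\frac d{\sqrt{nm}}+\frac{d^{3/2}}{n\sqrt m\,\varepsilon}\Big)\Big).$$

**The look-ahead functions.** Fix a ratio $q\ge2$, a noise level $\sigma$, and step sizes $\eta_k=\eta_1q^{1-k}$ for $k\in[K+1]$. Put $U_{K+1}=F_{\mathcal X}$ and define, backwards in $k$,
$$V_k(x)=\min_u\Big\{U_k(x-\eta_ku)+\frac{\eta_k}2\|u\|^2\Big\},\qquad U_k(y)=\mathbb E\,V_{k+1}(y-\eta_k\xi)\quad(k\le K),\tag{1}$$
where $\xi\sim\mathcal N(0,\sigma^2I_d)$. Let $H_k=\sum_{l=k}^{K+1}\eta_l$, so that $\eta_k\le H_k\le2\eta_k$. Fix $x_0\in\mathcal X$, and let $\mathcal B_k(x)$ be the ball with center $(x-x_0)/H_k$ and radius $D/H_k$.

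**Lemma 3.4.** *Each $V_k$ is convex, and $\nabla V_k$ is $(1/\eta_k)$-Lipschitz. The minimizer in (1) is $u=\nabla V_k(x)$. It satisfies $u\in\partial U_k(x-\eta_ku)$ and $u\in\mathcal B_k(x)$.*

> **Algorithm 1: Look-Ahead Descent**
>
> For $k=1,\dots,K$:
> 1. Obtain an estimate of $\nabla V_k(x_{k-1})$, and let $g_k$ be its projection onto $\mathcal B_k(x_{k-1})$.
> 2. Draw a fresh $\xi_k\sim\mathcal N(0,\sigma^2I_d)$ and set $x_k=x_{k-1}-\eta_k(g_k+\xi_k)$.
>
> Return $\Pi_{\mathcal X}(x_K)$.

The analysis rests on the following two properties.

**Lemma 3.5 (Sensitivity).** *Let $V_k$ and $V_k'$ be built from convex functions $F$ and $F'$ whose difference is $\Delta$-Lipschitz. Then $\|\nabla V_k(x)-\nabla V_k'(x)\|\le\Delta$ for all $k$ and $x$.*

**Lemma 3.6 (Residual).** *The output of Algorithm 1 is $(s,\nu,\gamma')$-stationary for $F$, where*
$$s=\frac\pi2q\sigma\sqrt K,\qquad\nu=\frac D{\eta_1}+q\sum_{k=1}^K\mathbb E\|g_k-\nabla V_k(x_{k-1})\|,\qquad\gamma'=\frac{\eta_{K+1}(s\sqrt d+\nu)}D.$$

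In every case we use the parameters
$$\eta_1=e^{\Lambda}D/G,\qquad K=\lceil10\Lambda/\log q\rceil,\qquad p=e^{-20\Lambda},\tag{2}$$
with $\Lambda>3$ as in the theorem being proved. Theorem 3.1(a) uses $q=2$ and exact gradients. Both parts of Theorem 3.1 use $\sigma=\frac Gn\sqrt{8K/\rho}$.

**Computing the gradients.** Evaluating (1) by direct sampling multiplies the cost by a polynomial at each level. A multilevel estimator reduces this factor to $\operatorname{poly}(\Lambda)$. With $q=\lceil\Lambda\rceil$ there are only $O(\Lambda/\log\Lambda)$ levels, so the total cost is polynomial.

**Lemma 3.7.** *In the setting of Theorem 3.1, let $q=\lceil\Lambda\rceil$. For any $k\le K$, $x\in\mathbb R^d$ and $p'\in(0,\frac12]$, one can estimate $\nabla V_k(x)$ to within $pG$, with probability at least $1-p'$, at expected cost $e^{O(\Lambda)}\log(1/p')$.*

Theorem 3.1(b) uses this estimate with $p'=\min\{p,\delta/K\}$.

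**User-level gradient estimation.** Now let $F$ be the population loss and $q=2$. We first express $\nabla V_k(x)$, approximately, through a single finite convex program.

For each $l=k,\dots,K$, draw $R$ independent samples from $\mathcal N(0,\sigma^2I_d)$. Let $\tilde\xi_l$ be a uniformly random one of them, independently over $l$, and let $\tilde{\mathbb E}$ average over these choices. A *plan* is a tuple $u=(u_k,\dots,u_{K+1})$ in which $u_l\in\mathbb R^d$ is a function of $\tilde\xi_k,\dots,\tilde\xi_{l-1}$. Its first component $u_k$ is a single vector. Plans form a Euclidean space $\mathcal H$ with
$$\|u\|_{\mathcal H}^2=\sum_{l=k}^{K+1}\frac{\eta_l}{\eta_k}\tilde{\mathbb E}\|u_l\|^2\ \ge\ \|u_k\|^2.$$
For a convex function $h$, define the endpoint and the cost of a plan by
$$X(u)=x-\sum_{l=k}^{K+1}\eta_lu_l-\sum_{l=k}^K\eta_l\tilde\xi_l,\qquad\psi_h(u)=\frac1{\eta_k}\tilde{\mathbb E}\,h_{\mathcal X}(X(u))+\frac12\|u\|_{\mathcal H}^2.$$

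**Lemma 3.8.** *If $h$ is $G$-Lipschitz, then $u\mapsto\tilde{\mathbb E}h(X(u))/\eta_k$ is $\sqrt2G$-Lipschitz on $\mathcal H$. Over the draw of the samples, the minimizer $u^*$ of $\psi_F$ satisfies $\mathbb E\|u_k^*-\nabla V_k(x)\|\le2K\sigma\sqrt{d/R}$.*

We estimate $u^*$ from a batch of $B$ users as follows. In Algorithm 2 and Lemma 3.9, all norms are those of $\mathcal H$.

> **Algorithm 2: Robust Minimizer**
>
> Input: proper closed $1$-strongly convex functions $\psi_1,\dots,\psi_B$ on $\mathcal H$, and $\tau>0$.
> 1. Let $v_i=\arg\min\psi_i$ and $N_i=|\{j:\|v_i-v_j\|\le2\tau\}|$.
> 2. Let $w_i=\max\{0,2N_i/B-1\}$ and $S=\sum_iw_i$. If $S=0$, return $(0,0)$.
> 3. Let $c=\sum_iw_iv_i/S$ and $\chi_i(u)=\inf_v\{\psi_i(v)-\frac12\|v-v_i\|^2+2\tau\|u-v\|\}$.
> 4. Return the score $S$ and $\hat u=\arg\min_u\{\frac1B\sum_i\chi_i(u)+\frac12\|u-c\|^2\}$.

**Lemma 3.9.** *Let $B\ge8$.*

*(i) If two inputs differ in one function, then $|S-S'|\le3$. If also $S,S'\ge B/2$, then $\|\hat u-\hat u'\|\le60\tau/B$.*

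*(ii) Suppose that, at some point $u^*$, there are $a_i\in\partial\psi_i(u^*)$ with $\|a_i\|\le\tau$ for all $i$. Then $S=B$ and $\|\hat u-u^*\|\le\|\frac1B\sum_ia_i\|$.*

For Theorem 3.2 we set
$$B=\Big\lfloor\frac nK\Big\rfloor,\qquad\tau=\frac{\sqrt2G\big(1+\sqrt{2\log(B/p)}\big)}{\sqrt m},\qquad\sigma=\frac{120\tau\sqrt{2\log(2/\delta)}}{B\varepsilon},$$
and choose $R=e^{O(\Lambda)}$ so that the error in Lemma 3.8 is at most $G/\sqrt{nm}$. Then $\dim\mathcal H=e^{O(\Lambda^2)}$.

> **Algorithm 3: User-Level Estimate at Step $k$**
> 1. Build $\mathcal H$ at $x=x_{k-1}$ from fresh samples.
> 2. Run Algorithm 2 on the functions $\psi_{f_i}$ of the next $B$ unused users.
> 3. If $S+\mathrm{Lap}(6/\varepsilon)\ge3B/4$, return the first component $\hat u_k$. Otherwise return $0$.

**Privacy proof.** In Theorem 3.1, replacing one user changes $F$ by a $(2G/n)$-Lipschitz function. By Lemma 3.5, the exact gradients have sensitivity $2G/n$.

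For part (b), consider the ideal algorithm that substitutes the exact gradient whenever the estimate errs by more than $pG$. It is within total variation distance $Kp'\le\delta$ of the real algorithm. For any fixed coins of the estimator, its $g_k$ has sensitivity at most $2G/n+2pG\le4G/n$. In both parts, composition gives zCDP with parameter at most $K(4G/n)^2/(2\sigma^2)=\rho$.

In Theorem 3.2, each user takes part in at most one step, and later steps see that user only through $x_k$. It therefore suffices to analyze one step, with $x_{k-1}$ and the samples fixed. The test in Algorithm 3 is $\varepsilon/2$-DP by Lemma 3.9(i). There are two cases.

- If $S,S'\ge B/2$, then after a passed test the two values of $g_k$ differ by at most $60\tau/B$. Adding $\xi_k$ is then $(\varepsilon/2,\delta)$-DP. After a failed test the values agree.
- Otherwise both scores are below $B/2+3$. The test then passes with probability at most $e^{-\varepsilon(B/4-3)/6}\le p\le\delta$, provided $C$ is large. After a failed test the step ignores the data.

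In either case the step is $(\varepsilon,\delta)$-DP.

**Utility proof.** Write $e_k=g_k-\nabla V_k(x_{k-1})$. The projection in Algorithm 1 cannot increase the error, and it ensures $\|e_k\|\le2D/\eta_{K+1}\le2qe^{9\Lambda}G$. An event of probability $p$ thus contributes at most $e^{-10\Lambda}G$ to $\mathbb E\|e_k\|$.

In Theorem 3.1, it follows that $\mathbb E\|e_k\|\le2e^{-10\Lambda}G$. Since $qK\le e^{3\Lambda}$, Lemma 3.6 gives $\nu\le2e^{-\Lambda}G\le\gamma G$ and $s=O(qKG/(n\sqrt\rho))$, as claimed.

For Theorem 3.2, condition on the past and on the samples, and let $u^*$ minimize $\psi_F$. Put $\phi_z(u)=\tilde{\mathbb E}f(X(u);z)/\eta_k$. Then $\psi_F=\mathbb E_z\phi_z+\psi_0$, where $\psi_0$ is the cost for the zero function. By Fact A.4 and the optimality of $u^*$, there are $a(z)\in\partial\phi_z(u^*)$ with $-\mathbb E_za(z)\in\partial\psi_0(u^*)$. Hence
$$a_i:=\frac1m\sum_{z\in Z_i}a(z)-\mathbb E_za(z)\ \in\ \partial\psi_{f_i}(u^*).$$

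Lemma 3.8 gives $\|a(z)\|_{\mathcal H}\le\sqrt2G$. By Fact A.2, all the $a_i$ have norm at most $\tau$ except with probability $p$, and $\mathbb E\|\frac1B\sum_ia_i\|_{\mathcal H}\le G\sqrt{2/(Bm)}$. When $S=B$, the test fails with probability at most $p$. Lemmas 3.8 and 3.9(ii) now give
$$\mathbb E\|e_k\|\le G\sqrt{\frac2{Bm}}+\frac G{\sqrt{nm}}+2e^{-10\Lambda}G=O\Big(G\sqrt{\frac\Lambda{nm}}\Big).$$
Since $K=O(\Lambda)$ and $\sigma=O(\Lambda^2G/(n\sqrt m\,\varepsilon))$, Lemma 3.6 yields the stated $s$ and $\nu$. For large $C$ we also have $\sigma\le G$ and $\mathbb E\|e_k\|\le G$.

Finally, in all cases $s\sqrt d+\nu\le\gamma e^{5\Lambda}G$ and $\eta_{K+1}\le e^{-9\Lambda}D/G$, so $\gamma'\le\gamma$. This proves Theorems 3.1 and 3.2. ∎

## 4 Lower Bound

We now show that the risk bound $\omega_F$ cannot be improved near any dataset. We consider the empirical problem, in which a user may hold any convex $G$-Lipschitz loss. Let $\operatorname{Risk}(\mathcal M,\mathcal D)$ be the expected excess empirical loss of $\mathcal M$ on $\mathcal D$. The *local minimax risk* is
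$$\mathfrak R_r(\mathcal D)=\inf_{\mathcal M\ \rho\text{-zCDP}}\ \sup\big\{\operatorname{Risk}(\mathcal M,\mathcal D'):\mathcal D'\text{ differs from }\mathcal D\text{ in at most }r\text{ users}\big\}.$$

**Theorem 4.1.** *Let $\rho\in(0,\frac12]$, let $N,L\ge1$ be integers, and put*
$$t=\frac G{24n\sqrt\rho},\qquad r=\Big\lceil\frac{\sqrt N(\sqrt d+2\sqrt L)}{8\sqrt\rho}\Big\rceil.$$
*If $r\le n$, then every dataset $\mathcal D$ of convex $(G/3)$-Lipschitz losses, with empirical loss $F$, satisfies*
$$\omega_F(t\sqrt N)\le6NL\,\mathfrak R_r(\mathcal D)+N2^{-L}GD.$$

The factor $1/3$ leaves room to add linear terms to the losses. Take $s$ from Theorem 3.1(a), $N=\lceil(2s/t)^2\rceil=O(\Lambda^2)$ and $L=\lceil\log_2(N/\gamma)\rceil=O(\Lambda)$. Lemma 3.3 then gives the following.

**Corollary 4.2 (Instance optimality).** *There is $r=O(\Lambda\sqrt{(d+\Lambda)/\rho})$ such that, if $r\le n$, the algorithm $\mathcal A$ of Theorem 3.1(a) satisfies*
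$$\operatorname{Risk}(\mathcal A,\mathcal D)\le O(\Lambda^3)\,\mathfrak R_r(\mathcal D)+4\gamma GD$$
*for every dataset of convex $(G/3)$-Lipschitz losses. The polynomial-time algorithm satisfies the same bound with $\Lambda^5$ in place of $\Lambda^3$ and with $r$ larger by a factor $O(\Lambda)$.*

The radius cannot be much smaller. For $\mu$-strongly convex losses, the constant algorithm that returns the minimizer of $\mathcal D$ shows that $\mathfrak R_r(\mathcal D)=O(r^2G^2/(\mu n^2))$. On the other hand, every private algorithm has risk $\tilde\Omega(dG^2/(\mu n^2\rho))$ on some quadratic instance with $\mu=\Theta(G/D)$ [BST14].

The proof, given in Appendix C, adds a Gaussian linear term to $F$. It then repeatedly replaces that term by its posterior mean given the algorithm's output. Accuracy implies that each replacement loses little of $\mathbb E\Psi_F$. Privacy implies that each replacement halves the root-mean-square norm of the term. After logarithmically many rounds the term is negligible, so $\omega_F$ is at most the total loss.

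## 5 Conclusion

Up to logarithmic factors, privately solving a convex problem requires no more noise than privately evaluating one of its gradients. This holds in every direction and on every instance. Several questions remain.

- **Running time.** The empirical algorithm runs in polynomial time, and the user-level algorithm solves programs of quasi-polynomial size. We do not know whether these guarantees are possible in linear time, as the risk bound of [GKLM25] is.
- **Other benchmarks.** Instance optimality is proved for empirical risk under zCDP. We do not claim it for population risk, or against all $(\varepsilon,\delta)$-DP algorithms.
- **The statistical term.** The vector $b$ in Theorem 3.2 is controlled only in Euclidean norm. When gradients are bounded coordinate-wise, a better bound on $\|b\|_\infty$ may be possible.
- **Logarithmic factors.** Some dependence on $\gamma$ is necessary, because the case $d=1$ contains the interior point problem [BNSV15]. The optimal dependence is open.

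## A Preliminaries

### A.1 Differential Privacy

A mechanism is $\rho$-zCDP if, for all $a>1$, the Rényi divergence of order $a$ between its outputs on neighboring datasets is at most $a\rho$.

**Fact A.1** ([BS16, DR14]).

- Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. For $\varepsilon<1$, it is $(\varepsilon,\delta)$-DP if $\sigma\ge\Delta\sqrt{2\log(2/\delta)}/\varepsilon$.
- Adding $\mathrm{Lap}(\Delta/\varepsilon)$ to a real query of sensitivity $\Delta$ is $\varepsilon$-DP.
- zCDP parameters add under adaptive composition. They are preserved by post-processing and by mixing over data-independent coins.
- Under $\rho$-zCDP, the outputs on datasets that differ in $k$ users have KL divergence at most $k^2\rho$.

### A.2 Concentration

**Fact A.2.** Let $\bar Y$ be the average of $N$ i.i.d. vectors of norm at most $A$ in a Euclidean space. Then $\mathbb E\|\bar Y-\mathbb E\bar Y\|\le A/\sqrt N$. By McDiarmid's inequality, with probability at least $1-p$,
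$$\|\bar Y-\mathbb E\bar Y\|\le A\big(1+\sqrt{2\log(1/p)}\big)/\sqrt N.$$
Also, $\Pr[\|\Gamma\|>\sqrt d+a]\le e^{-a^2/2}$ for $a\ge0$, and $\mathbb E\|\Gamma\|_\infty\le\sqrt{2\log(2d)}$.

### A.3 Optimization

**Fact A.3.** Let $\Phi$ be proper, closed and $1$-strongly convex, with minimizer $u$.

(i) If $a\in\partial\Phi(v)$, then $\|v-u\|\le\|a\|$.

(ii) If $h$ is $\Delta$-Lipschitz and $\Phi+h$ is $1$-strongly convex with minimizer $u'$, then $\|u-u'\|\le\Delta$.

Part (i) is strong monotonicity of $\partial\Phi$. For (ii), adding the two quadratic growth inequalities gives $\|u-u'\|^2\le h(u)-h(u')$.

**Fact A.4** ([RW82]). Let $\phi_z$ be convex and uniformly Lipschitz functions on a Euclidean space, integrable in $z$. Every subgradient of $\mathbb E_z\phi_z$ at $u$ equals $\mathbb E_za(z)$ for some measurable selection $a(z)\in\partial\phi_z(u)$.

## B Proofs of Section 3

### B.1 Proof of Lemma 3.3

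The first bound follows by applying Definition 2.2 to $\|\cdot\|_\infty$ and using Fact A.2.

For the second, let $E=F(\hat x)-F(x^*)$. Convexity gives $E\le\langle W+b,\hat x-x^*\rangle$, and therefore
$$E\le2\langle W+b,\hat x-x^*\rangle-E\le\Psi_F(2W)-2\langle W,x^*\rangle+2D\|b\|.$$
Take expectations, using $\mathbb EW=0$ and the convexity of $\Psi_F$. Finally, $\mathbb E[F(x)-F(\hat x)]\le\gamma GD$. ∎

### B.2 Proof of Lemma 3.4

The function $V_k$ is the Moreau envelope of $U_k$ with parameter $\eta_k$. By backward induction, each $U_k$ is proper, closed and convex. All claims except the last are then standard properties of Moreau envelopes. For $k\le K$ we also obtain
$$\nabla U_k(y)=\mathbb E\nabla V_{k+1}(y-\eta_k\xi),\tag{3}$$
which is $(1/\eta_{k+1})$-Lipschitz in $y$.

For the last claim, we show that $x-H_k\nabla V_k(x)\in\mathcal X$ for all $x$. When $k=K+1$, this point is the proximal point of $F_{\mathcal X}$, so it lies in $\mathcal X$.

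Suppose the claim holds for $k+1$. Apply it at $y-\eta_k\xi$ and average over $\xi$. By (3), $y-H_{k+1}\nabla U_k(y)\in\mathcal X$ for all $y$. Now take $u=\nabla V_k(x)$ and $y=x-\eta_ku$. Then $\nabla U_k(y)=u$, so $x-H_ku\in\mathcal X$. ∎

### B.3 Proof of Lemma 3.5

We show by backward induction that $U_k'=U_k+h_k$ for a $\Delta$-Lipschitz function $h_k$. This holds for $k=K+1$ by assumption. Given it for $k$, apply Fact A.3(ii) to
$$\Phi(u)=\frac1{\eta_k}U_k(x-\eta_ku)+\frac12\|u\|^2\tag{4}$$
and the $\Delta$-Lipschitz perturbation $u\mapsto h_k(x-\eta_ku)/\eta_k$. The two minimizers are $\nabla V_k(x)$ and $\nabla V_k'(x)$, so they are within $\Delta$ of each other.

Hence $V_k'-V_k$ is $\Delta$-Lipschitz. So is $U_{k-1}'-U_{k-1}$, which is an average of its translates. ∎

### B.4 Proof of Lemma 3.6

We first recall the Maurey–Pisier argument [Pis86].

**Claim.** *If $\phi:\mathbb R^d\to\mathbb R^d$ is $A$-Lipschitz, then $\phi(\Gamma)-\mathbb E\phi(\Gamma)$ is $(\pi A/2)$-dominated.*

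Let $\Gamma'$ be an independent copy of $\Gamma$, and put $\Gamma_\theta=\Gamma\sin\theta+\Gamma'\cos\theta$. For every $\theta$, the pair $(\Gamma_\theta,\dot\Gamma_\theta)$ has the law of $(\Gamma,\Gamma')$. By the theorems of Rademacher and Fubini, almost surely
$$\phi(\Gamma)-\phi(\Gamma')=\int_0^{\pi/2}\mathrm D\phi(\Gamma_\theta)\dot\Gamma_\theta\,d\theta.$$
For convex $\Psi$, two applications of Jensen's inequality give
$$\mathbb E\Psi\big(\phi(\Gamma)-\mathbb E\phi(\Gamma)\big)\le\mathbb E\Psi\big(\phi(\Gamma)-\phi(\Gamma')\big)\le\mathbb E\Psi\big(\tfrac\pi2\mathrm D\phi(\Gamma)\Gamma'\big).$$
Given $\Gamma$, the vector $\mathrm D\phi(\Gamma)\Gamma'$ is a centered Gaussian with covariance at most $A^2I$. Add a conditionally independent centered Gaussian that brings the covariance up to $A^2I$. By Jensen's inequality this does not decrease the expectation, which proves the claim.

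Now let $M_k=\nabla V_{k+1}(x_k)$ for $0\le k\le K$. For $k\ge1$, put
$$y_k=x_{k-1}-\eta_kg_k,\qquad W_k=M_k-\nabla U_k(y_k).$$
Lemma 3.4 gives $M_{k-1}=\nabla U_k(x_{k-1}-\eta_kM_{k-1})$. Since $\nabla U_k$ is $(1/\eta_{k+1})$-Lipschitz,
$$\|M_k-M_{k-1}-W_k\|=\|\nabla U_k(y_k)-M_{k-1}\|\le q\|g_k-M_{k-1}\|.$$
The same lemma gives $\|M_0\|\le D/\eta_1$. Hence $M_K=W+b$, where $W=\sum_{k=1}^KW_k$ and $\mathbb E\|b\|\le\nu$.

Condition on everything that precedes the draw of $\xi_k$. By (3), $W_k$ has the form in the claim with $\phi(v)=\nabla V_{k+1}(y_k-\eta_k\sigma v)$, which is $q\sigma$-Lipschitz. Translates of a convex function are convex. We may therefore replace $W_K,W_{K-1},\dots,W_1$, in this order, by independent copies of $\frac\pi2q\sigma\Gamma$ without decreasing $\mathbb E\Psi(W)$. Thus $W$ is $s$-dominated.

Finally, put $\hat x=x_K-\eta_{K+1}M_K$. By Lemma 3.4, $\hat x\in\mathcal X$ and $M_K\in\partial F_{\mathcal X}(\hat x)$. Moreover,
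$$\mathbb E\|\Pi_{\mathcal X}(x_K)-\hat x\|\le\eta_{K+1}\mathbb E\|M_K\|\le\eta_{K+1}(s\sqrt d+\nu).\qquad∎$$

### B.5 Proof of Lemma 3.7

Fix an integer $J\ge1$. An *$A$-oracle* for a vector field is a randomized estimator that, at every point, has root-mean-square error at most $A$ and bias at most $A2^{-J/2}$. Let
$$A_0=G+q\sigma\sqrt d+qD/\eta_{K+1}=e^{O(\Lambda)}G.$$

For $k=K+1$, problem (4) consists of a $G$-Lipschitz convex term, an explicit quadratic and the constraint. The proximal subgradient method finds its minimizer to within $G2^{-J/2}$ in $2^{O(J)}$ steps. This is an $A_0$-oracle for $\nabla V_{K+1}$.

*Solving one level.* Suppose we have an $A$-oracle for $\nabla V_{k+1}$, with $A\ge A_0$. Calling it at $y-\eta_k\xi$ estimates $\nabla U_k(y)$ with bias at most $A2^{-J/2}$ and root-mean-square error at most $A+q\sigma\sqrt d\le2A$.

Use these estimates to run SGD on (4), which is $1$-strongly convex and $(1+q)$-smooth. Start from the center $u^{(0)}$ of $\mathcal B_k(x)$, and use step sizes $a_j=2/(j+j_0)$ with $j_0=2q+2$. An exact gradient step contracts by the factor $1-a_j$. Hence $E_j=\mathbb E\|u^{(j)}-\nabla V_k(x)\|^2$ satisfies
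$$E_{j+1}\le(1-a_j)E_j+a_jA^22^{-J}+4a_j^2A^2.$$
Since $E_0\le(D/\eta_{K+1})^2\le16A^2/j_0$, induction gives $E_j\le A^22^{-J}+16A^2/(j+j_0)$. In particular,
$$E_j\le17A^2/j\qquad(1\le j\le2^J).\tag{5}$$

*The next oracle.* Independently of the run, select $i\in[J]$ with probability $2^{-i}$ and return
$$u^{(1)}+2^i\big(u^{(2^i)}-u^{(2^{i-1})}\big).$$
With the remaining probability, return $u^{(1)}$.

The mean of this estimate is $\mathbb Eu^{(2^J)}$, so by (5) its bias is at most $\sqrt{17}A2^{-J/2}$. Its mean squared error is at most
$$34A^2+2\sum_{i=1}^J2^i\cdot102A^22^{-i}\le256JA^2.$$
We have therefore built a $16\sqrt JA$-oracle for $\nabla V_k$. It makes at most $J+1$ calls to the previous oracle in expectation, and the number of calls does not depend on their answers.

*Total cost.* Build these oracles down to level $k+1$, then run $2^J$ steps of SGD at level $k$. The root-mean-square error is at most $(16\sqrt J)^KA_02^{-J/2}$. Because $K=O(\Lambda/\log\Lambda)$, this is at most $pG/10$ for some $J=O(\Lambda)$. The expected cost is $2^{O(J)}(J+1)^K\operatorname{poly}(n,d)=e^{O(\Lambda)}$.

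Each run is within $pG/3$ of the target with probability at least $0.9$. Perform $O(\log(1/p'))$ runs, and return one that is within $2pG/3$ of more than half of them, or any run if there is none. With probability at least $1-p'$, a majority of the runs are accurate, and then the answer is within $pG$ of the target. ∎

### B.6 Proof of Lemma 3.8

By the Cauchy–Schwarz inequality,
$$\frac1{\eta_k}\tilde{\mathbb E}\|X(u)-X(u')\|\le\sum_l\frac{\eta_l}{\eta_k}\tilde{\mathbb E}\|u_l-u_l'\|\le\sqrt{H_k/\eta_k}\,\|u-u'\|_{\mathcal H}.$$
This proves the first claim.

Define $\tilde U_l$ and $\tilde V_l$ by (1), with $\tilde\xi_l$ in place of $\xi$. Minimizing $\eta_k\psi_F$ over $u_{K+1},u_K,\dots,u_k$, in this order, is exactly that recursion. Hence $u_k^*=\nabla\tilde V_k(x)$.

Let $\Delta_l=\sup_x(\mathbb E\|\nabla\tilde V_l(x)-\nabla V_l(x)\|^2)^{1/2}$, so that $\Delta_{K+1}=0$. Fix $l\le K$ and $x$, and put $y=x-\eta_l\nabla V_l(x)$. Applying Fact A.3(i) to the sampled version of (4) gives
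$$\|\nabla\tilde V_l(x)-\nabla V_l(x)\|\le\|\nabla\tilde U_l(y)-\nabla U_l(y)\|.$$

The vector $\nabla\tilde U_l(y)$ averages $\nabla\tilde V_{l+1}$ over $R$ points that are independent of $\tilde V_{l+1}$. Replacing $\nabla\tilde V_{l+1}$ by $\nabla V_{l+1}$ changes this average by at most $\Delta_{l+1}$ in root mean square. The resulting terms are i.i.d., with mean $\nabla U_l(y)$ and total variance at most $4\sigma^2d$. Thus $\Delta_l\le\Delta_{l+1}+2\sigma\sqrt{d/R}$, and the second claim follows. ∎

### B.7 Proof of Lemma 3.9

The function $\psi_i-\frac12\|\cdot-v_i\|^2$ is convex and bounded below by $\psi_i(v_i)$. Hence $\chi_i$ is finite, convex and $2\tau$-Lipschitz.

(i) Suppose the inputs differ in $\psi_1$. Then $w_1$ changes by at most $1$ and every other weight by at most $2/B$, so $|S-S'|\le3$.

Assume $S,S'\ge B/2$. Since $\sum_{i\ne1}\min\{w_i,w_i'\}\ge S-3>0$, some $j\ne1$ has positive weight in both inputs. Within one input, each point of positive weight is within $2\tau$ of a strict majority of the points. Any two such points are therefore within $4\tau$ of each other. In particular, every point of positive weight in either input is within $4\tau$ of $v_j$.

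Now write
$$S(c-c')=\Big[\sum_iw_i(v_i-v_j)-\sum_iw_i'(v_i'-v_j)\Big]+(S'-S)(c'-v_j).$$
In the bracket, index $1$ contributes at most $8\tau$, and the other indices together contribute at most $8\tau$. The last term has norm at most $12\tau$. Hence $\|c-c'\|\le56\tau/B$.

The two objectives in line 4 thus differ by a function with Lipschitz constant at most $4\tau/B+56\tau/B$. Fact A.3(ii) gives the bound.

(ii) By Fact A.3(i), $\|v_i-u^*\|\le\tau$ for all $i$. So all weights equal $1$, $S=B$, and $c$ is the mean of the $v_i$.

The vector $a_i-(u^*-v_i)$ is a subgradient of $\psi_i-\frac12\|\cdot-v_i\|^2$ at $u^*$. Its norm is at most $2\tau$, so it is also a subgradient of $\chi_i$ at $u^*$. Averaging over $i$ and adding $u^*-c$ shows that $\frac1B\sum_ia_i$ is a subgradient at $u^*$ of the objective in line 4. Fact A.3(i) completes the proof. ∎

## C Details of Lower Bound

Translate so that $0\in\mathcal X$. This does not change $\omega_F$, and it gives $|\Psi_F(b)|\le D\|b\|$ for every $F$. Fix a $\rho$-zCDP mechanism $\mathcal M$, and let $\alpha$ be the supremum of its risk over the datasets that differ from $\mathcal D$ only in the first $r$ users. It suffices to prove Theorem 4.1 with $\alpha$ in place of $\mathfrak R_r(\mathcal D)$.

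Put $h=G/(3n)$, so that $t=h/(8\sqrt\rho)$. For a dataset $\mathcal E$ and a vector with $0<\|b\|\le rh$, let $k=\lceil\|b\|/h\rceil$. Form $\mathcal E_b$ by subtracting $\langle nb/k,\cdot\rangle$ from each of the first $k$ losses, and put $\mathcal E_0=\mathcal E$. This operation subtracts $\langle b,\cdot\rangle$ from the empirical loss and raises Lipschitz constants by at most $G/3$.

In the next two lemmas, $\mathcal E$ has $(2G/3)$-Lipschitz losses and agrees with $\mathcal D$ outside the first $r$ users. Its empirical loss is $F_0$, and $\Psi=\Psi_{F_0}$. The excess loss of a point $x$ on $\mathcal E_b$ is
$$\operatorname{Err}_b(x)=F_0(x)-\min_{\mathcal X}F_0-\langle b,x\rangle+\Psi(b).\tag{6}$$
Call a random vector $b$ *admissible* if it is symmetric, $\|b\|\le rh$, and $\mathbb Ee^{\langle v,b\rangle}\le e^{t^2\|v\|^2/2}$ for all $v$.

**Lemma C.1.** *For every admissible $b$ there is an admissible $b^+$ with*
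$$\mathbb E\|b^+\|^2\le\tfrac14\mathbb E\|b\|^2,\qquad\mathbb E\Psi(b^+)\ge\mathbb E\Psi(b)-6\alpha.$$

*Proof.* We first remove small values of $b$. If $\|a\|\le h$, then $\mathcal E_a$ and $\mathcal E_{-a}$ differ in at most one user. By Pinsker's inequality, the outputs of $\mathcal M$ on them are within total variation distance $\sqrt{\rho/2}\le\frac12$.

By Markov's inequality, the output on $\mathcal E_a$ therefore satisfies both $\operatorname{Err}_a\le5\alpha$ and $\operatorname{Err}_{-a}\le5\alpha$ with probability at least $1-\frac15-(\frac15+\frac12)>0$. Adding (6) for $a$ and $-a$ at such a point gives $\Psi(a)+\Psi(-a)\le10\alpha$.

Let $b'=b\,\mathbf 1\{\|b\|>h\}$. By symmetry,
$$\mathbb E\Psi(b')\ge\mathbb E\Psi(b)-5\alpha.$$
The vector $b'$ is admissible, because $\mathbb Ee^{\langle v,b'\rangle}=\mathbb E\cosh\langle v,b'\rangle\le\mathbb E\cosh\langle v,b\rangle$.

Given $b'$, run $\mathcal M$ independently on $\mathcal E_{b'}$ and $\mathcal E_{-b'}$, obtaining $Y=(x_+,x_-)$. Define $b^+=\mathbb E[b'\mid Y]$. The triples $(b',x_+,x_-)$ and $(-b',x_-,x_+)$ have the same law, so $b^+$ is symmetric. By Jensen's inequality it is admissible.

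Since $x_+$ is a function of $Y$, we have $\mathbb E\langle b^+,x_+\rangle=\mathbb E\langle b',x_+\rangle$. Together with (6), this gives
$$\mathbb E\Psi(b^+)\ge\mathbb E\big[\langle b',x_+\rangle-F_0(x_+)\big]+\min_{\mathcal X}F_0\ge\mathbb E\Psi(b')-\alpha.$$

It remains to bound the second moment. Each of $\mathcal E_{\pm b'}$ differs from $\mathcal E$ in at most $2\|b'\|/h$ users. Comparing the conditional law of $Y$ with two independent runs on $\mathcal E$, Fact A.1 bounds the mutual information:
$$I(b';Y)\le8\rho\,\mathbb E\|b'\|^2/h^2.$$

Let $\kappa(Y)$ be the KL divergence of the posterior of $b'$ from its prior. The Donsker–Varadhan inequality gives $\langle v,b^+\rangle\le\kappa(Y)+t^2\|v\|^2/2$ for all $v$. Taking $v=b^+/t^2$ yields $\|b^+\|^2\le2t^2\kappa(Y)$. Therefore
$$\mathbb E\|b^+\|^2\le2t^2I(b';Y)\le\frac{16\rho t^2}{h^2}\mathbb E\|b\|^2=\frac14\mathbb E\|b\|^2.\qquad∎$$

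**Lemma C.2.** $\omega_{F_0}(t)\le6L\alpha+2^{1-L}Dt\sqrt d$.

*Proof.* Let $Q=\sqrt d+2\sqrt L$ and $b=t\Gamma\,\mathbf 1\{\|\Gamma\|\le Q\}$. Since $tQ\le rh$, and symmetric truncation preserves the subgaussian bound as above, $b$ is admissible. Fact A.2 and the Cauchy–Schwarz inequality give
$$\omega_{F_0}(t)\le\mathbb E\Psi(b)+e^{-L}Dt\sqrt d.$$
After $L$ applications of Lemma C.1, the root-mean-square norm of the vector is at most $2^{-L}t\sqrt d$. Hence $\mathbb E\Psi(b)\le6L\alpha+2^{-L}Dt\sqrt d$. ∎

**Proof of Theorem 4.1.** Let $T_j=t(\Gamma_1+\dots+\Gamma_j)$ for independent standard Gaussian vectors $\Gamma_i$, and let $F_j=F-\langle T_j,\cdot\rangle$. By Definition 2.4, $\Psi_{F_j}(b)=\Psi_F(T_j+b)-\Psi_F(T_j)$. Telescoping gives
$$\omega_F(t\sqrt N)=\mathbb E\Psi_F(T_N)=\sum_{j=0}^{N-1}\mathbb E\,\omega_{F_j}(t).$$

For each $j$, with probability at least $1-e^{-2L}$ we have $\|T_j\|\le t\sqrt N(\sqrt d+2\sqrt L)\le rh$. On this event, Lemma C.2 applies to $\mathcal E=\mathcal D_{T_j}$. Outside it, we use $\omega_{F_j}(t)\le Dt\sqrt d$.

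Each summand is thus at most $6L\alpha+3\cdot2^{-L}Dt\sqrt d$. Since $t\sqrt d\le rh\le G/3$, we conclude that
$$\omega_F(t\sqrt N)\le6NL\alpha+N2^{-L}GD.\qquad∎$$
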